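# Root-n estimation of the variance function of a nonnegative exponential family from two replicates: an equilibrium approach

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that each of $n$ genes has its own unknown mean and a fixed number $m\ge2$ of replicates. Smoothing sample variances against sample means is generally inconsistent for the variance function, and simulation-extrapolation removes the bias only if an unknown extrapolant is supplied. We show that, when the replicates follow a natural exponential family with unspecified carrier, the variance function can be estimated nonparametrically at the rate $n^{-1/2}$. The estimator runs a resampling scheme to equilibrium and involves no extrapolation. We prove a functional central limit theorem on compact intervals below the upper end of the distribution of the means, and construct simultaneous confidence bands. The data must be nonnegative, either counts or measurements with a square-integrable density, with interval support and subject to a tail condition. The means must stay in a compact set. No smoothness of the carrier is needed. With normal errors, the same variance functions cannot be estimated locally uniformly at this rate, even if the means are known.

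**Some key words:** Boltzmann equation; Incidental parameter; Measurement error; Natural exponential family; Simulation-extrapolation; Variance function estimation.

## 1. Introduction

Expression experiments measure thousands of genes a few times each. A variance cannot be estimated well from two or three values, so analysts pool genes through a curve relating variance to mean (Huang & Pan, 2002; Law et al., 2014). The curve is usually fitted to estimated means, whose errors do not diminish as genes are added.

Carroll & Wang (2008) studied this problem under normal errors. They proved that the naive smoother and direct simulation-extrapolation are inconsistent, and proposed a permutation version that is consistent given the exact extrapolant. That extrapolant is unknown, so the computable estimator retains a bias. Consistent methods exist for parametric variance functions (Wang et al., 2009; Mandel et al., 2013) and for variances that depend on an observed covariate (Fan et al., 2010). Hu & Schennach (2008) give nonparametric identification from three measurements under completeness conditions, and Sarkar et al. (2014) give Bayesian spline methods. Experience with errors-in-variables regression, where normal errors force logarithmic rates over the usual smoothness classes (Fan & Truong, 1993), suggests that any consistent nonparametric correction must be very noisy.

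We show that this is not so in the model underlying quasilikelihood (Wedderburn, 1974). Let $Y_{i,j}$ $(i=1,\dots,n;\ j=1,\dots,m)$ be independent, and let $Y_{i,j}$ have mean $X_i$ and density $p_{X_i}$, where

$$p_x(y)=h(y)\exp\{\theta_xy-\kappa(\theta_x)\},\qquad \kappa'(\theta_x)=x. \tag{1}$$

Densities are with respect to $\nu$, which is Lebesgue measure or counting measure on the integers. The carrier $h$ and all the means are unknown. The interior $\Theta$ of the natural parameter space is assumed nonempty, and $\mathcal X=\kappa'(\Theta)$. The target is $g(x)=\kappa''(\theta_x)$, so that $\operatorname{var}(Y_{i,j})=g(X_i)$.

A natural exponential family is determined by its variance function (Morris, 1982). Thus (1), like the normal model, has $g$ as its only unknown function. It contains the gamma model for intensities (Newton et al., 2001) and the common-dispersion negative binomial model for counts (Robinson & Smyth, 2008). Its skewness is $g'/g^{1/2}$, so an increasing $g$ implies right-skewed errors, a feature that Carroll & Wang found in their data.

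Our main result is a root-$n$ consistent, asymptotically Gaussian estimator of the curve $g$ for every fixed $m\ge2$, under Conditions 1–3 below. For counts with bounded range, $h$ is finite-dimensional and conditional likelihood already gives this rate (Andersen, 1970). The new cases are unbounded counts and, above all, continuous data, where no two genes have the same total. Unspecified carriers have been treated when the means depend on finitely many regression coefficients (Rathouz & Gao, 2009; Huang, 2014) and in finite mixtures (Leung & Qin, 2006). We know of no earlier root-$n$ result for $g$ with both an infinite-dimensional carrier and a free mean for every pair of observations.

## 2. Measurement error in an exponential family and its removal

### 2.1. What the naive estimator estimates

Drop the gene index, and let $T$, $\bar Y$ and $S$ be the total, sample mean and sample variance of the $m$ replicates. Since $T$ is sufficient, the conditional distribution $K_t$ of $Y_1$ given $T=t$ is the same for every gene. Its mean is $t/m$. The naive smoother estimates $g_N(u)=E(S\mid\bar Y=u)$, which is likewise free of the means.

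In general $g_N\ne g$. For example, the gamma family with shape 2 has $g(x)=x^2/2$, the running example of Carroll & Wang, and with duplicates $g_N$ is 20% too small. However, $S$ is unbiased, so

$$g(x)=E_x\{g_N(\bar Y)\}. \tag{2}$$

The true curve is therefore a smoothed version of the naive curve, and no deconvolution is called for. The difficulty is that the smoothing distribution in (2) depends on the unknown family.

### 2.2. Equilibration in place of extrapolation

Given a distribution $\mu$, draw $m$ independent values from it, add them, and draw a new value from $K_t$ at their total $t$. With $*$ denoting convolution, the new value has distribution

$$\Gamma\mu=\int K_t\,\mu^{*m}(dt). \tag{3}$$

The map $\Gamma$ preserves the mean, leaves every $p_x$ fixed, and involves only the estimable kernel $K$. It is a Boltzmann equation in discrete time, with the total in the role of the conserved energy. Such maps and their entropy inequalities are classical (Kac, 1956; Caputo & Sinclair, 2018). Our proposal is to estimate the collision rule $K$ from the replicates and to use the resulting equilibrium as an estimator.

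**Condition 1.** The carrier is positive on an interval $J\subset[0,\infty)$ and zero elsewhere. For counts, $J$ consists of at least three consecutive integers. For continuous data, $J$ is open and each $p_x$ is square-integrable.

For $z\in\delta\mathbb Z$, let $h_\delta(z)$ be the $\nu$-integral of $h$ over the cell $[z-\delta/2,z+\delta/2)$.

**Condition 2.** There are constants $c,C>0$ such that

$$\sum_z z(t-z)h_\delta(z)h_\delta(t-z)\ge(ct^2-C)\sum_zh_\delta(z)h_\delta(t-z)\qquad(t\in\delta\mathbb Z),$$

for $\delta=1$ in the case of counts, and for all small $\delta$ in the continuous case.

Condition 2 says that a large total of two replicates does not come almost entirely from one of them. It is automatic when $J$ is bounded. For duplicate counts it is equivalent to $\limsup_{u\to\infty}g_N(u)/u^2<2$, whereas $g_N(u)\le2u^2$ always holds. Further examples are given in §4.

**Theorem 1.** *Assume Conditions 1 and 2. Let $\mu$ be a probability density on $J$ with mean $x\in\mathcal X$, finite third moment and finite Kullback–Leibler divergence from $p_x$. Then $\int(1+y^2)|\Gamma^r\mu-p_x|\,d\nu\to0$ geometrically as $r\to\infty$. In particular, the variance of $\Gamma^r\mu$ tends to $g(x)$.*

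### 2.3. The equilibrium estimator

For counts take $\delta=1$ and $\ell=\lceil n^{1/3}\rceil$. For continuous data take $\delta=c_0n^{-1/2}$, with any fixed $c_0>0$, and $\ell=1$.

**Step 1.** Round each $Y_{i,j}$ to the nearest point $Z_{i,j}$ of $\delta\mathbb Z$. Put $T_i=\sum_jZ_{i,j}$, and let $N_t$ be the number of genes with $T_i=t$.

**Step 2.** If $N_t\ge\ell$, let $\hat K_t$ be the empirical distribution of the $mN_t$ rounded replicates of those genes. Otherwise let $\hat K_t$ be the distribution with mean $t/m$ on the one or two grid points nearest to $t/m$.

**Step 3.** Form the empirical distribution of all $Z_{i,j}\le x$ and that of all $Z_{i,j}>x$. Let $\mu_0$ be the mixture of the two that has mean $x$. If either set is empty, put $\hat g(x)=0$ and stop.

**Step 4.** Compute $\mu_{r+1}=\sum_t\mu_r^{*m}(t)\hat K_t$ for $r=0,\dots,R-1$. Let $\hat g(x)$ be the variance of $\mu_R$.

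Each iteration is a convolution on a finite grid followed by one pass through the data. No optimization or Monte Carlo sampling is needed.

## 3. Asymptotic results for the equilibrium estimator

**Condition 3.** The means $X_1,\dots,X_n$ are nonrandom and lie in a fixed compact subset of $\mathcal X$, and their empirical distribution converges weakly to $G$. The compact interval $I\subset\mathcal X$ satisfies $G\{(\max I,\infty)\}>0$.

Means drawn independently from such a $G$ are covered by conditioning. The distribution $G$ need not have a density, nor any mass in $I$.

Write $\tau_x=p_x^{*m}$ and $\tau_G=\int\tau_x\,dG(x)$, and let $K_t(a)=\int a\,dK_t$. The proof of Theorem 1 shows that the equation

$$a(y)-mE_x\{K_T(a)\mid Y_1=y\}=y^2+\text{an affine function of }y \tag{4}$$

has a solution $a_x$ on $J$ with $|a_x(y)|\le C(1+y^2)$, unique up to affine functions. Define

$$\varphi_x=\frac{\tau_x(T)}{\tau_G(T)}\Big\{\frac1m\sum_{j=1}^ma_x(Y_j)-K_T(a_x)\Big\},\qquad \Sigma(x,x')=\int E_u(\varphi_x\varphi_{x'})\,dG(u). \tag{5}$$

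Adding an affine function to $a_x$ does not change $\varphi_x$. To make the result locally uniform, we allow the carrier to vary with $n$.

**Theorem 2.** *Fix $m\ge2$, assume Conditions 1–3, and let $R/\log n\to\infty$. Let the data follow (1) with carrier $h_n$ and variance function $g_n$, where $h_n$ vanishes off $J$ and $\sup_J|h_n/h-1|\to0$. Then $n^{1/2}(\hat g-g_n)$ converges weakly, in the supremum norm on $I$, to a continuous centred Gaussian process with covariance $\Sigma$. Moreover, $0<\Sigma(x,x)<\infty$.*

**Remark 1.** There is no asymptotic bias, and the limit depends on neither $c_0$ nor $R$. This holds even for a carrier that is discontinuous everywhere.

**Remark 2.** The rate cannot be improved; see the end of the proof of Theorem 3. We do not claim that $\Sigma$ is the smallest possible covariance.

A confidence band can be formed without estimating $\Sigma$. Split the genes at random into a fixed number $B\ge2$ of equal groups, giving estimators $\hat g_1,\dots,\hat g_B$ with average $\bar g$. Let $(o_{kl})$ be an orthogonal matrix whose first row has all entries $B^{-1/2}$, and put

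$$\hat d=\max_{2\le k\le B}\ \sup_{x\in I}\Big|B^{-1/2}\sum_lo_{kl}\hat g_l(x)\Big|.$$

**Corollary 1.** *Under the conditions of Theorem 2, $\operatorname{pr}(\sup_I|\bar g-g_n|\le\hat d)\to1-1/B$.*

## 4. Examples

If $h$ is log-concave, so is the sequence $h_\delta$. The weights $h_\delta(z)h_\delta(t-z)$ then decrease with $|z-t/2|$. The weighted average of $z(t-z)$ is therefore at least its unweighted average over the grid points of $[0,t]$, which is $t(t-\delta)/6$, and Condition 2 holds. This covers the Poisson, binomial and truncated normal families.

For the negative binomial carrier $\Gamma(y+\alpha)/y!$, with $\Gamma$ here the gamma function, the weighted average is $t(t-1)\alpha/(4\alpha+2)$. Every $\alpha>0$ is thus covered. The gamma carrier $y^{\alpha-1}$ has cell masses within constant factors of a rescaled negative binomial carrier. It satisfies Condition 2, and satisfies Condition 1 when $\alpha>1/2$.

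Both conditions survive multiplication of $h$ by any measurable function bounded away from zero and infinity. Each continuous or unbounded example therefore lies in an infinite-dimensional class to which Theorem 2 applies.

The limit is explicit if $g$ happens to be quadratic, with leading coefficient $v$. Then $g_N=g/(1+v/m)$, the quadratic regression studied by Laha & Lukacs (1960). Equation (4) gives $a_x(y)=(m+v)y^2/(m-1)$, so that

$$\varphi_x=\Big(1+\frac vm\Big)\frac{\tau_x(T)}{\tau_G(T)}\{S-g_N(\bar Y)\}.$$

The error of $\hat g(x)$ is thus an average of naive residuals over a window that does not shrink with $n$.

## 5. Comparison with normal errors

Variance functions of exponential families are analytic, and one might suspect that this alone explains the rate. It does not. Let $\mathcal G_n$ be the set of variance functions of the carriers $y\{1+u(y)\}$ on $(0,\infty)$ with $\sup|u|\le n^{-1/4}$. These are perturbations of $x^2/2$. Let the means lie in $[1,2]$ with uniform limiting distribution, and fix $x_0\in(1,2)$. Under (1), Theorem 2 shows that $n^{1/2}\{\hat g(x_0)-g(x_0)\}$ is asymptotically bounded in probability uniformly over $\mathcal G_n$.

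**Theorem 3.** *In this setting, suppose instead that $Y_{i,j}\sim N\{X_i,g(X_i)\}$ independently, and that the $X_i$ are known. For every sequence of estimators $\tilde g$ and every $M>0$,*

$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal G_n}\operatorname{pr}\{n^{1/2}|\tilde g-g(x_0)|>M\}\ge1/2.$$

The difference is that under (1) the shape of the distribution at one mean carries information about the variance at other means.

## 6. Discussion

Within model (1) and Conditions 1–3, duplicates suffice to estimate a nonparametric variance function at the parametric rate, despite the $n$ unknown means. Our results are asymptotic, and we have not studied finite-sample performance.

Model (1) is an alternative to the heteroscedastic normal model and does not contain it. We make no consistency claim for $\hat g$ outside (1). In particular, gene-specific dispersions and unequal array effects are not allowed. Our conditions also exclude families on the whole real line, and families such as the inverse Gaussian in which one replicate dominates a large total. These cases, and efficient estimation, remain open.

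## References

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. R. Statist. Soc.* B 32, 283–301.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–52.

Caputo, P. & Sinclair, A. (2018). Entropy production in nonlinear recombination models. *Bernoulli* 24, 3246–82.

Carroll, R. J. & Wang, Y. (2008). Nonparametric variance estimation in the analysis of microarray data: a measurement error approach. *Biometrika* 95, 437–49.

Dembo, A., Kagan, A. & Shepp, L. A. (2001). Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–50.

Fan, J., Feng, Y. & Niu, Y. S. (2010). Nonparametric estimation of genewise variance for microarray data. *Ann. Statist.* 38, 2723–50.

Fan, J. & Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–25.

Hu, Y. & Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica* 76, 195–216.

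Huang, A. (2014). Joint estimation of the mean and error distribution in generalized linear models. *J. Am. Statist. Assoc.* 109, 186–96.

Huang, X. & Pan, W. (2002). Comparing three methods for variance estimation with duplicated high density oligonucleotide arrays. *Funct. Integr. Genomics* 2, 126–33.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Info. Theory* 66, 4992–5002.

Kac, M. (1956). Foundations of kinetic theory. *Proc. 3rd Berkeley Symp.* 3, 171–97.

Keller, G. & Liverani, C. (1999). Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28, 141–52.

Laha, R. G. & Lukacs, E. (1960). On a problem connected with quadratic regression. *Biometrika* 47, 335–43.

Law, C. W., Chen, Y., Shi, W. & Smyth, G. K. (2014). voom: precision weights unlock linear model analysis tools for RNA-seq read counts. *Genome Biol.* 15, R29.

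Leung, D. & Qin, J. (2006). Semi-parametric inference in a bivariate (multivariate) mixture model. *Statist. Sinica* 16, 153–63.

Mandel, M., Askenazi, M., Zhang, Y. & Marto, J. A. (2013). Variance function estimation in quantitative mass spectrometry with application to iTRAQ labeling. *Ann. Appl. Statist.* 7, 1–24.

Morris, C. N. (1982). Natural exponential families with quadratic variance functions. *Ann. Statist.* 10, 65–80.

Newton, M. A., Kendziorski, C. M., Richmond, C. S., Blattner, F. R. & Tsui, K. W. (2001). On differential variability of expression ratios. *J. Comp. Biol.* 8, 37–52.

Rathouz, P. J. & Gao, L. (2009). Generalized linear models with unspecified reference distribution. *Biostatistics* 10, 205–18.

Robinson, M. D. & Smyth, G. K. (2008). Small-sample estimation of negative binomial dispersion, with applications to SAGE data. *Biostatistics* 9, 321–32.

Sarkar, A., Mallick, B. K. & Carroll, R. J. (2014). Bayesian semiparametric regression in the presence of conditionally heteroscedastic measurement and regression errors. *Biometrics* 70, 823–34.

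Wang, Y., Ma, Y. & Carroll, R. J. (2009). Variance estimation in the analysis of microarray data. *J. R. Statist. Soc.* B 71, 425–45.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* 61, 439–47.

## Appendix: Proofs

### Notation and two lemmas

Let $V(y)=1+y^2$, so that $V(y+s)\le2V(y)V(s)$. For a signed measure or density $\mu$, write $\mu(a)=\int a\,d\mu$ and $\|\mu\|=|\mu|(V)$. Then $\|\mu*\mu'\|\le2\|\mu\|\|\mu'\|$. Let $\mathcal E=L^1(V\,d\nu)$, and let $\mathcal E_0$ consist of its elements that vanish off $J$ and have zero mass and first moment.

Write $\rho K=\int K_t\,\rho(dt)$. Since $K_t$ is supported on $[0,t]$, we have $\|\rho K\|\le\|\rho\|$, and the same holds for the other probability kernels below. The set of sums of $m$ points of $J$ is denoted by $mJ$. The positive constants $c$ and $C$ may change from line to line.

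The first lemma is a form of the classical Pexider equation.

**Lemma A1.** *(i) If $a$ is measurable and $\sum_ja(y_j)$ is almost everywhere on $J^m$ a function of $\sum_jy_j$, then $a$ is affine almost everywhere. (ii) If $\phi p_x$ is a probability density with mean $x$, and $\prod_j\phi(y_j)$ is almost everywhere a function of $\sum_jy_j$, then $\phi=1$ almost everywhere on $J$.*

*Proof.* By fixing $y_3,\dots,y_m$ suitably, we may take $m=2$. We may also take $a$ real.

In the continuous case, suppose that $u$ is bounded and not null, and that $u(y)u(y')$ is almost everywhere a function of $y+y'$. Integrating in $y'$ against a smooth test function shows that $u$ has a smooth version. Then $u'(y)u(y')=u(y)u'(y')$, so $u$ is an exponential. Applying this to $u=e^{ia/k}$ $(k=1,2,\dots)$ gives a single $\beta$ such that each $\exp[i\{a(y)-\beta y\}/k]$ is constant almost everywhere. This proves (i). Applying it to $u=1(\phi>0)$ shows that $\phi>0$.

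For counts, (i) follows from $a(y-1)+a(y+1)=2a(y)$. Likewise $\phi(y-1)\phi(y+1)=\phi(y)^2$, so $\phi$ is either positive throughout $J$ or zero at all interior points. In the second case it cannot be positive at two endpoints $y_0<y_1$, since $\phi(y_0)\phi(y_1)=\phi(y_0+1)\phi(y_1-1)$. A point mass at an endpoint does not have mean $x$, so again $\phi>0$.

In both cases $\log\phi$ is affine by (i). The mean is strictly increasing under exponential tilting, so $\phi=1$. ∎

**Lemma A2.** *There are $\lambda_0\in[1/m,1)$ and $C$ such that, for almost every $t$,*

$$mK_t(y^2)\le\lambda_0t^2+C. \tag{A1}$$

*The same bound holds for the kernel of every lattice carrier within a factor of two of $h_\delta$, with $\delta$ as in Condition 2.*

*Proof.* For such a lattice carrier, Condition 2 gives $E(Z_1Z_2\mid Z_1+Z_2)\ge\{c(Z_1+Z_2)^2-C\}/16$. Since $E(Z_1+Z_2\mid T)=2T/m$, Jensen's inequality gives $E(Z_1Z_2\mid T)\ge cT^2-C$. Now use $\sum_jZ_j^2=T^2-\sum_{j\ne k}Z_jZ_k$.

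For the continuous kernel, let $\delta\to0$ in $E\{(\sum_jZ_j^2-\lambda_0T^2-C)\phi(T)\}\le0$, with the natural parameter fixed and $\phi\ge0$ continuous and compactly supported. ∎

### Proof of Theorem 1

*Convergence.* Put $\mu_r=\Gamma^r\mu$, with second and third moments $M_{2,r}$ and $M_{3,r}$. By (A1) and $K_t(y^3)\le tK_t(y^2)$,

$$M_{2,r+1}\le\lambda_0M_{2,r}+C,\qquad M_{3,r+1}\le\lambda_0M_{3,r}+C(1+M_{2,r}).$$

The third moments are therefore bounded.

Let $F_r=\mu_r^{*m}/\tau_x$, and let $\Lambda_r$ have density $F_r(\sum_jy_j)\prod_jp_x(y_j)$. Its marginals are

$$\mu_{r+1}(y)=p_x(y)\int F_r(y+s)p_x^{*(m-1)}(s)\,d\nu(s). \tag{A2}$$

Let $H$ denote Kullback–Leibler divergence. The chain rule, followed by superadditivity with respect to a product measure, gives

$$mH(\mu_r\mid p_x)=H(\mu_r^{\otimes m}\mid\Lambda_r)+H(\Lambda_r\mid p_x^{\otimes m})\ge H(\mu_r^{\otimes m}\mid\Lambda_r)+mH(\mu_{r+1}\mid p_x).$$

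Hence $H(\mu_r^{\otimes m}\mid\Lambda_r)\to0$, and $\int\tau_xF_r\log F_r\,d\nu$ is bounded.

Replacing $F_r$ by $\min(F_r,A)$ thus changes (A2) by at most $C/\log A$ in $L^1$. After this replacement the integral in (A2) is bounded by $A$. In the continuous case it is also equicontinuous in $y$, by continuity of translation in $L^1$. So $(\mu_r)$ is relatively compact in $L^1$, and the third-moment bound makes it relatively compact in $\mathcal E$.

Any limit point $\phi p_x$ has mean $x$. By Pinsker's inequality its $m$-fold product is an $L^1$ limit point of $(\Lambda_r)$, so $\prod_j\phi(y_j)$ is a function of the sum. Lemma A1 gives $\phi=1$. Thus $\mu_r\to p_x$ in $\mathcal E$.

*Linear stability.* The derivative of $\Gamma$ at $p_x$ and its adjoint are

$$L_x\Delta=m(\Delta*p_x^{*(m-1)})K,\qquad L_x^*a(y)=mE_x\{K_T(a)\mid Y_1=y\}.$$

The adjoint preserves affine functions, so $L_x$ preserves $\mathcal E_0$. We claim that

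$$L_x\text{ has spectral radius less than one on }\mathcal E_0. \tag{A3}$$

In $L^2$, this operator is studied by Dembo et al. (2001) and Johnson (2020).

Split $\Delta$, supported on $J$, into its parts on $[0,A]$ and $(A,\infty)$. On the first part $L_x$ is compact, because the translates of $p_x^{*(m-1)}$ by points of $[0,A]$ form a compact subset of $\mathcal E$. By (A1), $L_x^*V\le\lambda V+C$ for some $\lambda<1$, so on the second part $L_x$ has norm less than one when $A$ is large. Hence $z-L_x$ is Fredholm of index zero for complex $|z|\ge1$. The same holds on the invariant subspace $\mathcal E_0$, which has finite codimension.

If such a $z$ is in the spectrum on $\mathcal E_0$, there is consequently a nonaffine $a$ with $|a|\le CV$ for which $L_x^*a-za$ is affine. We may take $a$ orthogonal to the affine functions in $L^2(p_x)$. Taking the inner product with $a$ gives

$$zE_x|a(Y_1)|^2=mE_x|K_T(a)|^2=\frac1mE_x\Big|E\Big\{\sum_ja(Y_j)\,\Big|\,T\Big\}\Big|^2\le E_x|a(Y_1)|^2.$$

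So $z=1$ and equality holds. Then $\sum_ja(Y_j)$ is a function of $T$, contradicting Lemma A1. This proves (A3).

Since $\Gamma(p_x+\Delta)=p_x+L_x\Delta+O(\|\Delta\|^2)$, (A3) makes the convergence geometric. It also gives existence and uniqueness in (4), because $a_x$ represents the functional $\Delta\mapsto\{(1-L_x)^{-1}\Delta\}(y^2)$ on $\mathcal E_0$. The operator $L_x$ is norm-continuous in $x$. Using a fixed projection onto $\mathcal E_0$, we can therefore choose $x\mapsto a_x/V$ continuous in the essential supremum norm. ∎

### Proof of Theorem 2

**Part 1: reduction to an exact lattice family.** For counts there is nothing to do. For continuous data, let $h_n^\circ(z)$ and $d(z)$ be the integrals of $h_n(y)$ and $(y-z)h_n(y)$ over the cell at $z$. Subtracting a constant from $h_n$ does not change $d(z)$, so

$$|d(z)|\le\delta\int_{\text{cell}}|h_n(y)-h_\delta(z)/\delta|\,dy.$$

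Both $h_n$ and the cell averages of $h$ converge to $h$ in $L^1(Ve^{\theta y}dy)$. Hence, uniformly on compact subsets of $\Theta$,

$$\sum_zV(z)e^{\theta z}|d(z)|=o(\delta). \tag{A4}$$

At natural parameter $\theta$, the probability that $Z=z$ is proportional to $e^{\theta z}[h_n^\circ(z)\{1+O(\delta^2)\}+\theta d(z)]$. Its ratio to the lattice distribution proportional to $e^{\theta z}h_n^\circ(z)$ is thus $1+\epsilon(z)$, where $\sup|\epsilon|=O(\delta)$ and $E(V|\epsilon|)=o(\delta)$. The chi-squared divergence is $o(\delta^2)=o(1/n)$. The joint laws of all $nm$ rounded values therefore differ by $o(1)$ in total variation.

Expanding $y$ and $y^2$ about $z$ and using (A4) also shows that the first two moments of this lattice distribution differ from those of $Y$ by $o(\delta)$. Its variance function $g_n^\circ$ therefore satisfies $\sup_I|g_n^\circ-g_n|=o(n^{-1/2})$.

We may thus assume that the $Z_{i,j}$ follow the lattice family exactly, and centre at $g_n^\circ$. The means, still written $X_i$, have moved uniformly by $o(1)$ and still satisfy Condition 3.

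**Part 2: deterministic bounds.** Let $f_x$ be the lattice member with mean $x$. Its support $J_n$ consists of consecutive grid points. Let $K_n$ be the lattice kernel, and put

$$q_x=f_x^{*(m-1)},\qquad \pi_x=f_x^{*m},\qquad \pi_\bullet=n^{-1}\sum_i\pi_{X_i}.$$

Then $\pi_xK_n=f_x$. For $t\in mJ_n$, the distribution $\hat K_t$ is supported on $J_n$ and has mean $t/m$.

For a lattice measure $\mu$, let $\mu^\sharp$ be its histogram density, or $\mu$ itself for counts. Write $\mu_n\Rightarrow\mu$ if $\mu_n^\sharp\to\mu$ in $\mathcal E$. This convergence is preserved by convolution, by the identity $(\mu*\mu')^\sharp=\mu*\mu'^\sharp$ and continuity of translation. We also use the Hilbert norm

$$\|\mu\|_*^2=\delta^{-1}\sum_z\mu(z)^2V(z)^3.$$

The Cauchy–Schwarz and Minkowski inequalities give

$$\|\mu\|\le C\|\mu\|_*,\qquad \|\mu*q\|_*\le C|\mu|(V^{3/2})\|q\|_*.$$

If $x_n\to x$, the ratio of $f_{x_n}(z)$ to the $p_x$-probability of its cell is $\exp\{o(1)(1+z)\}$. Small tilts of $p_x$ lie in $L^1\cap L^2$. Hence $f_{x_n}^\sharp\to p_x$ in both $L^1$ and $L^2$ with weight $e^{cy}$. It follows that $\pi_\bullet\Rightarrow\tau_G$, which is positive on $mJ$, and that $q_x^\sharp\to p_x^{*(m-1)}$ in $L^2(V^3d\nu)$.

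Let a dot denote differentiation in $x$, so that $\dot f_x(z)=f_x(z)(z-x)/g_n^\circ(x)$. For large $n$, uniformly in $x\in I$,

$$\|q_x\|_*+\|\dot q_x\|_*\le C,\qquad \pi_x(t)+|\dot\pi_x(t)|\le Ce^{-ct}\pi_\bullet(t). \tag{A5}$$

The second bound holds because a positive fraction of the $X_i$ exceed $\max I$ by a fixed amount, and for these $\pi_x(t)/\pi_{X_i}(t)\le Ce^{-2ct}$.

**Part 3: sampling error.** Let $\tilde K=E(\hat K\mid T_1,\dots,T_n)$ and $D=\hat K-\tilde K$. Then $\tilde K_t=K_{n,t}$ unless $N_t<\ell$. Call a nonrandom lattice measure $\rho$ *admissible* if $|\rho(t)|\le Ce^{-ct}\pi_\bullet(t)$.

*Sparse totals.* Uniformly over admissible $\rho$ with given constants,

$$\|\rho(\tilde K-K_n)\|\le C\sum_tV(t)e^{-ct}\pi_\bullet(t)1(N_t<\ell)=o_p(n^{-1/2}). \tag{A6}$$

To see this, note that $N_t$ is a sum of independent indicators with $EN_t=n\pi_\bullet(t)$. For counts, Chebyshev's inequality gives $\pi_\bullet(t)\operatorname{pr}(N_t<\ell)\le4\ell/n$, which suffices. For continuous data, $n^{1/2}$ times the expectation of the sum is at most

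$$C\delta\sum_tV(t)e^{-ct}\,n\pi_\bullet(t)e^{-n\pi_\bullet(t)}.$$

Here $n\pi_\bullet=n\delta\pi_\bullet^\sharp$ tends to infinity locally in measure on $mJ$, and vanishes outside an $O(\delta)$ neighbourhood of $mJ$. Dominated convergence gives (A6).

*Centred error.* With $e_z$ the unit mass at $z$, we have $\rho D=\sum_iW_i\eta_i$, where

$$W_i=\frac{\rho(T_i)1(N_{T_i}\ge\ell)}{N_{T_i}},\qquad \eta_i=\frac1m\sum_je_{Z_{i,j}}-K_{n,T_i}.$$

Given the totals, the $\eta_i$ are independent and centred. Each is supported on $[0,T_i]$ and has total variation at most two. Chernoff's bound gives $E\{1(N_t\ge1)N_t^{-j}\}\le C\{n\pi_\bullet(t)\}^{-j}$ for $j=1,2$. Therefore, for admissible $\rho$,

$$E\sum_i|W_i|^kV(T_i)^3\le Cn^{1-k}\qquad(k=2,3). \tag{A7}$$

By conditional orthogonality, for every nonrandom lattice measure $q$,

$$E\|(\rho D)*q\|_*^2\le Cn^{-1}\|q\|_*^2. \tag{A8}$$

Taking $q=e_0$ gives $E\|\rho D\|\le C(n\delta)^{-1/2}\to0$.

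Let $\rho'$ also be admissible, with weights $W_i'$. In $(\rho D)*(\rho'D)=\sum_{i,k}W_iW_k'\,\eta_i*\eta_k$, the diagonal has expected norm $O(1/n)$ by (A7). Terms belonging to different unordered pairs $\{i,k\}$, $i\neq k$, are conditionally orthogonal. Their sum has conditional mean squared $\|\cdot\|_*$-norm at most

$$C\delta^{-1}\sum_iW_i^2V(T_i)^3\sum_kW_k'^2V(T_k)^3.$$

By (A7) and the Cauchy–Schwarz inequality, $E\|(\rho D)*(\rho'D)\|\le Cn^{-1}\delta^{-1/2}=o(n^{-1/2})$.

Put $\xi_x=\pi_x(\hat K-K_n)$. Both $\pi_x$ and $\dot\pi_x$ are admissible. Bound each supremum over $I$ by the value at one point plus the integral of the norm of the derivative. Together with (A6), this gives

$$\sup_I\|\xi_x\|=o_p(1),\qquad \sup_I\big(\|\xi_x*\xi_x\|+\|\xi_x-\pi_xD\|\big)=o_p(n^{-1/2}). \tag{A9}$$

*Tightness.* Put $\zeta_x=n^{1/2}(\pi_xD)*q_x$. We claim that

$$x\mapsto\zeta_x^\sharp\ \text{ is tight in }C(I,\mathcal E). \tag{A10}$$

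By (A5) and (A8), $E\int_I\|\dot\zeta_x\|^2dx\le C$. This gives equicontinuity, so it suffices to treat a fixed $x$. For counts, use (A8) and the fact that $\|\cdot\|_*$-balls are compact in $\mathcal E$.

For continuous data, choose a compactly supported Lipschitz function $\phi$ within $\epsilon$ of $p_x^{*(m-1)}$ in $L^2(V^3dy)$, and put $\phi_n(z)=\delta\phi(z)$. By (A8), replacing $q_x$ by $\phi_n$ changes $\zeta_x$ by at most $C\epsilon+o(1)$ in expected norm. Now apply (A8) to $\phi_n$ and to $\{\phi_n(\cdot+\delta)-\phi_n\}/\delta$. The modified histogram then has both its $L^2(V^3dy)$-norm and its total variation as a function bounded in probability. Sets on which both are bounded are relatively compact in $\mathcal E$, by Helly's theorem and the Cauchy–Schwarz inequality in the tails. Since $\epsilon$ is arbitrary, (A10) follows.

**Part 4: the empirical linearization.** Define $\hat L_x\Delta=m(\Delta*q_x)\hat K$. There is $\lambda<1$ such that, with probability tending to one,

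$$\hat L_x^*V(y)=m\sum_sq_x(s)\hat K_{y+s}(V)\le\lambda V(y)+C\qquad(x\in I,\ y\in J_n). \tag{A11}$$

Indeed, the fallback distribution in Step 2 satisfies (A1), because $\lambda_0\ge1/m$. By Lemma A2, the conditional mean of the left side given the totals is at most $\lambda_1V(y)+C$ for some $\lambda_1<1$. The deviation from this mean is a sum of conditionally independent terms, one for each gene. Since $0\le\sum_jZ_{i,j}^2\le T_i^2$, their squared ranges add up to at most

$$\ell^{-1}\sum_sq_x(s)^2(y+s)^4\le CV(y)^2\delta/\ell\le CV(y)^2n^{-1/3}.$$

By Hoeffding's inequality, the deviation exceeds $\epsilon V(y)$ with probability at most $\exp(-c\epsilon^2n^{1/3})$. It vanishes for $y>\max_iT_i$, and $\max_iT_i\le n^2$ with probability tending to one. A union bound therefore covers all $y$ and any fixed finite set of $x$. Finally, $|\hat L_x^*V-\hat L_{x'}^*V|\le C|x-x'|V$ by (A5), which gives (A11).

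Next fix $x_1\in I$, and let $\phi$ be continuous with compact support. Then

$$\{(\phi\pi_{x_1})K_n\}(z)=f_{x_1}(z)\sum_sq_{x_1}(s)\phi(z+s),$$

so $(\phi\pi_{x_1})K_n\Rightarrow(\phi\tau_{x_1})K$. By Part 3, the same holds in probability with $\hat K$ in place of $K_n$. Choose a countable set of such $\phi$ for which the $\phi\tau_{x_1}$ are dense among the elements of $\mathcal E$ supported on $mJ$.

The pooled empirical distribution of the $Z_{i,j}$ converges in probability, in the sense of $\Rightarrow$, to $p_G=\int p_x\,dG(x)$. This is because its mean does so and its variance in $\|\cdot\|_*$ is $O\{1/(n\delta)\}$.

Given $\epsilon>0$, we can now choose events $\Omega_n$, with probability at least $1-\epsilon$ for large $n$, on which:

- the inequality (A11) holds;
- the process in (A10) lies in a fixed compact set;
- the convergences in (A9) and the countably many convergences just described hold uniformly.

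Since the kernels are contractions, every sequence of datasets chosen from the $\Omega_n$ has the property

$$\rho_n\Rightarrow\rho,\ \ \rho_n\text{ supported on }mJ_n\quad\text{implies}\quad\rho_n\hat K\Rightarrow\rho K. \tag{A12}$$

In Parts 5 and 6 we fix any such sequence of datasets and any $x_n\in I$, and argue deterministically. Passing to a subsequence, we may assume that $x_n\to x$, $\zeta_{x_n}\Rightarrow\zeta$ and $\mu_0\Rightarrow\mu$. Here $\mu$ has mean $x$ and $\mu\le Cp_G\le Ce^{Cy}p_x$, so Theorem 1 applies to it. We omit the subscript $x_n$ and write $L=L_x$.

**Part 5: uniform contraction.** Let $\mathcal E_{0,n}$ be the measures on $J_n$ with finite norm and with zero mass and first moment. We show that, for some $\varrho<1$ and all large $n$,

$$\|\hat L^k\Delta\|\le C\varrho^k\|\Delta\|\qquad(k\ge0,\ \Delta\in\mathcal E_{0,n}). \tag{A13}$$

We do not have convergence of $\hat L$ in operator norm. As in Keller & Liverani (1999), we combine a weaker convergence with a uniform drift inequality.

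Take $\Delta_n\in\mathcal E_{0,n}$ of norm one, and split it into its parts $\Delta_n'$ on $[0,A]$ and $\Delta_n''$ on $(A,\infty)$. Since $\hat L$ is positive and $\hat L^*1=m$, iterating (A11) gives $\hat L^{*k}V\le\lambda^kV+C_k$. Thus

$$\|\hat L^k\Delta_n''\|\le\lambda^k+C_kA^{-2}.$$

The histograms of $\Delta_n'*q$ are relatively compact, by compactness of translates. By (A12), along a subsequence $\hat L\Delta_n'\Rightarrow\psi$, with $\|\psi\|\le C$. The mass and first moment of $\Delta_n'$ are the negatives of those of $\Delta_n''$, and so are $O(1/A)$. The same is then true of $\psi$, which therefore lies within $C/A$ of $\mathcal E_0$. Further use of (A12) gives $\hat L^k\Delta_n'\Rightarrow L^{k-1}\psi$.

This argument applies to every subsequence. Letting $A\to\infty$, we obtain

$$\limsup_n\|\hat L^k\Delta_n\|\le\lambda^k+C\|L^{k-1}\|_{\mathcal E_0}.$$

By (A3), the right side is less than $1/2$ for some $k$. The operators $\hat L$ are uniformly bounded and preserve $\mathcal E_{0,n}$, so (A13) follows.

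**Part 6: expansion of the iterates.** Write $\mu_r=f+\xi+\Delta_r$. Both $\xi$ and $\Delta_r$ lie in $\mathcal E_{0,n}$. Expanding the convolution in Step 4 gives

$$\Delta_{r+1}=\hat L\xi+\hat L\Delta_r+Q_r,\qquad Q_r=\sum_{k=2}^m\binom mk\{(\xi+\Delta_r)^{*k}*f^{*(m-k)}\}\hat K. \tag{A14}$$

Here $Q_r\in\mathcal E_{0,n}$, and when $\|\xi\|,\|\Delta_r\|\le1$,

$$\|Q_r\|\le C\{\|\xi*\xi\|+(\|\xi\|+\|\Delta_r\|)\|\Delta_r\|\}. \tag{A15}$$

By (A9), (A10) and (A12), $n^{1/2}\hat L\xi\Rightarrow m\zeta K$.

By (A13), the norm $\|\Delta\|'=\sup_k\varrho^{-k}\|\hat L^k\Delta\|$ is uniformly equivalent to $\|\Delta\|$ on $\mathcal E_{0,n}$, and $\hat L$ contracts it by the factor $\varrho$. Hence there are $\epsilon_0>0$ and $\varrho_1<1$ such that, for large $n$, the bound $\|\Delta_r\|'\le\epsilon_0$ implies

$$\|\Delta_{r+1}\|'\le\varrho_1\|\Delta_r\|'+Cn^{-1/2}\le\epsilon_0.$$

For each fixed $r$, (A12) gives $\mu_r\Rightarrow\Gamma^r\mu$. By Theorem 1, there is therefore a fixed $r_0$ with $\|\Delta_{r_0}\|'\le\epsilon_0$ for all large $n$.

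Since $R/\log n\to\infty$, it follows that $\|\Delta_r\|\le Cn^{-1/2}$ for all $r\ge R/2$. By (A9) and (A15), $\|Q_r\|=o(n^{-1/2})$ uniformly over these $r$. Iterating (A14) over the last $\lfloor R/2\rfloor$ steps gives

$$n^{1/2}\Delta_R=\sum_{k=1}^{\lfloor R/2\rfloor}n^{1/2}\hat L^k\xi+o(1)\ \Rightarrow\ (1-L)^{-1}(m\zeta K).$$

The terms converge by (A12) and are dominated by (A13).

Put $b_x(t)=mK_t(a_x)$ on $mJ$ and $b_x=0$ elsewhere. By the definition of $a_x$, the integral of $y^2$ against the last limit is $\int b_x\zeta\,d\nu$. Also $\hat g-g_n^\circ=(\xi+\Delta_R)(y^2)$, because $\mu_R$ and $f$ have the same mean. The datasets, the points $x_n$ and $\epsilon$ were arbitrary. We conclude that, uniformly in $x\in I$,

$$n^{1/2}\{\hat g(x)-g_n^\circ(x)\}=n^{1/2}(\pi_xD)(y^2)+\int b_x\zeta_x^\sharp\,d\nu+o_p(1). \tag{A16}$$

**Part 7: the Gaussian limit.** The first term on the right of (A16) and its derivative in $x$ have bounded second moments, by (A7). It is therefore tight in $C(I)$. The second term is tight by (A10) and the continuity of $x\mapsto b_x/V$. It remains to find the finite-dimensional limits.

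Let $W_{i,x}$ be the weights for $\rho=\pi_x$. The two terms add up to $n^{1/2}\sum_iW_{i,x}\eta_i(a_{n,x})$, where

$$a_{n,x}(y)=y^2+\int b_x(y+s)q_x^\sharp(s)\,d\nu(s).$$

Define $\tilde a_x$ in the same way with $p_x^{*(m-1)}$ in place of $q_x^\sharp$. It is continuous, and by (4) it differs from $a_x$ on $J$ by an affine function. Since $\sup|a_{n,x}-\tilde a_x|/V\to0$, (A7) allows us to replace $a_{n,x}$ by $\tilde a_x$.

Given the totals, the summands are independent and centred. Their third absolute moments add up to $O_p(n^{-1/2})$, by (A7). The conditional covariance at $x,x'$ is

$$\sum_t\frac{\pi_x(t)\pi_{x'}(t)}{\pi_\bullet(t)}\gamma_n(t)U_t,\qquad U_t=\frac{n\pi_\bullet(t)1(N_t\ge\ell)}{N_t}. \tag{A17}$$

Here $\gamma_n(t)$ is the covariance of $m^{-1}\sum_j\tilde a_x(Z_j)$ and $m^{-1}\sum_j\tilde a_{x'}(Z_j)$ given total $t$, and $|\gamma_n|\le CV^2$.

We have $EU_t^2\le C$. By Chebyshev's inequality, $E|U_t-1|\to0$ uniformly where $n\pi_\bullet(t)\ge\ell\log n$. By (A5), the remaining $t$ contribute $O\{\ell\log n/(n\delta)\}=o(1)$ in expectation. So $U_t$ may be replaced by one.

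After multiplication by $\pi_x$, each conditional moment in $\gamma_n$ is a linear combination of convolutions of $f_x$, $\tilde a_xf_x$, $\tilde a_{x'}f_x$ and $\tilde a_x\tilde a_{x'}f_x$. By Part 2, their histograms converge in $L^1$ to the corresponding expressions in $p_x$. Hence the bounded step function $\gamma_n\pi_{x'}/\pi_\bullet$ converges locally in measure on $mJ$ to its counterpart in model (1). Since $\pi_x\Rightarrow\tau_x$, expression (A17) tends in probability to $\Sigma(x,x')$, which is finite. Lyapunov's theorem, applied conditionally, gives the finite-dimensional limits.

Finally, $a_x$ is not affine, by (4). Lemma A1 then gives $\Sigma(x,x)>0$. ∎

### Proof of Corollary 1

The empirical distribution of the means in each group tends to $G$ in probability. Conditioning on the split, Theorem 2 shows that the processes $(n/B)^{1/2}(\hat g_l-g_n)$ converge jointly to independent copies of a centred Gaussian process. Their orthogonal transforms are again independent copies. The first is the limit of $n^{1/2}(\bar g-g_n)$, and the largest supremum norm among the others is the limit of $n^{1/2}\hat d$.

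The distribution function of the norm is positive and log-concave on $(0,\infty)$ (Borell, 1974), and hence continuous there. There is no atom at zero, since $\Sigma(x,x)>0$. Thus the first norm is the largest with probability $1/B$. ∎

### Proof of Theorem 3

For bounded $u$, let $g_\epsilon$ be the variance function of the carrier $h(1+\epsilon u)$. The Legendre transform of its cumulant function has second derivative $1/g_\epsilon$ in $x$, and derivative $-E_x\{u(Y)\}$ in $\epsilon$ at zero. Therefore, uniformly on compact sets, $g_\epsilon=g_0+\epsilon A_u+O(\epsilon^2)$, where

$$A_u(x)=g_0(x)^2\frac{d^2}{dx^2}E_x\{u(Y)\}=E_x[u(Y)\{(Y-x)^2-g_0'(x)(Y-x)-g_0(x)\}]. \tag{A18}$$

For $h(y)=y$ we have $E_x(Y^k)=(k+1)!(x/2)^k$. Polynomials $u$ thus make $A_u/g_0^2$ an arbitrary polynomial. Truncating them shows that $\{A_u:u\text{ bounded}\}$ is dense in $C[1,2]$. Given $M$ and $\eta>0$, we can therefore choose a bounded $u$ with $A_u(x_0)>2M$ and $\int_1^2(A_u/g_0)^2dx<\eta$.

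Take $\epsilon=n^{-1/2}$. For large $n$, both $g_0$ and $g_\epsilon$ lie in $\mathcal G_n$, and they differ at $x_0$ by more than $2Mn^{-1/2}$. The Kullback–Leibler divergence between the two normal experiments tends to $(m/4)\int_1^2(A_u/g_0)^2dx<m\eta/4$. By Pinsker's inequality, the larger of the two error probabilities has lower limit at least $\{1-(m\eta/8)^{1/2}\}/2$. Letting $\eta\to0$ proves the theorem.

For Remark 2, return to model (1) under Conditions 1–3. Since $J$ has at least three points, (A18) provides, for any given $x$, a bounded $u$ with $A_u(x)\ne0$. With the means held fixed, the carriers $h$ and $h(1+n^{-1/2}u)$ give experiments with bounded Kullback–Leibler divergence, while their variance functions differ at $x$ by an amount of exact order $n^{-1/2}$. No estimator can have error $o_p(n^{-1/2})$ under both. ∎
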